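# Power enhancement without asymptotic loss: The exceptional role of the 2-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock and Preinerstorfer constructed a test of many moment equalities that is *dominant*: it is consistent whenever a test based on some $p$-norm, $p\in[2,\infty]$, is consistent. Their construction divides the size among many norms, which may cost power. We ask whether dominance can be obtained at no cost. In the Gaussian sequence model, consider a test that rejects when one of finitely many such norms is large. We show that there is a dominant test of the same asymptotic size, and asymptotically nowhere less powerful, if and only if the given test is not the $2$-norm based test alone. This covers every $p\in(2,\infty]$ and the usual combination of the $2$- and $\infty$-norm. For finite $p$ we find the exact factor by which the noncentrality can be increased. For $p=\infty$ we prove a finite-sample inequality: each $p$-norm based test with $p\in(2,\infty)$ is strictly more powerful than the supremum-norm based test of the same size on an explicit cube of alternatives. The enhancements remain valid for many moment equalities under the assumptions of Kock and Preinerstorfer.

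## 1 Introduction

A test of $d$ moment equalities typically standardizes the vector of sample moments and rejects if a norm of that vector is large. When $d$ grows, the choice of norm determines which violations are detected. The $2$-norm, which gives the Anderson-Rubin test in instrumental variable models, responds to many small violations. The $\infty$-norm responds to a few large ones.

There are two established ways of repairing the blind spots of a given test. The power enhancement principle of Fan, Liao and Yao (2015) adds a component of asymptotic size zero. This loses no power, and Kock and Preinerstorfer (2019) give general conditions under which it gains consistency against *some* further alternative. The second way is to divide the size among several tests, as in Xu et al. (2016) and He et al. (2021). Kock and Preinerstorfer (2023, 2024) take it furthest. By using a growing number of norms they obtain a *dominant* test, which is consistent against *every* alternative that a $p$-norm based test with $p\in[2,\infty]$ is consistent against.

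Dividing the size may cost power. Suppose the dominant test has size $\alpha$, of which $\alpha_p$ goes to a finite exponent $p$. Theorem 4.2 of Kock and Preinerstorfer (2024) bounds its asymptotic loss relative to the $p$-norm based test of size $\alpha$ by
$$
\frac{\Phi^{-1}(1-\alpha_p)-\Phi^{-1}(1-\alpha)}{\sqrt{2\pi}},
$$
and gives a similar bound for $p=\infty$. The bounds can be made small. They cannot be made zero, because the other norms need some of the size.

This raises the question studied here: *which tests can be made dominant without any asymptotic loss of power?* One might expect the answer to be "none". In each fixed dimension a $p$-norm based test has a convex acceptance region and is therefore admissible (Birnbaum, 1955; Stein, 1956), so it appears to have no size to spare. We show that this expectation is correct only for $p=2$.

### 1.1 Summary of results

Our main result, Theorem 4.1, concerns tests in the Gaussian sequence model that combine a finite set $\mathfrak P\subset[2,\infty]$ of norms, each with asymptotic size in $(0,1)$. Such a test can be replaced by a dominant one, with the same asymptotic size and no asymptotic loss against any alternative, if and only if $\mathfrak P\neq\{2\}$. Theorem 5.1 transfers this to many moment equalities. Three findings lie behind it.

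1. For $p\in(2,\infty)$, a statistic $\sum_i\cosh(\mu X_i)$ has a noncentrality at least $\rho_p>1$ times that of the $p$-norm, against all alternatives at once. A dominant test can gain every factor below $\rho_p$, and no other (Theorem 3.2).
2. A test based on a sum $\sum_i f(X_i)$, with $f$ even and convex, beats the supremum-norm based test of the same size on the cube $\|\theta\|_\infty\le\mu$ as soon as it does so at the point $(\mu,0,\dots,0)$. This holds in every dimension (Theorem 3.3). One consequence is that exponents $p_d\ge(2+\epsilon)\log d$, with $\epsilon>0$ fixed, are asymptotically never worse than $p=\infty$.
3. Any test that keeps the asymptotic size and power of the $2$-norm based test has only trivial power against some alternative that the supremum-norm detects consistently (Theorem 3.2).

Pinelis (2010) derived the asymptotic power of $p$-norm based tests and their efficiency relative to $p=2$. For $p\in(2,\infty)$ that comparison depends on the direction of the alternative, whereas ours holds in all directions. Hyperbolic cosine statistics and the priors in our impossibility proof come from minimax detection theory, cf. Ingster and Suslina (2003). The finite-sample inequality uses negative dependence on Orlicz balls, for which see Ball and Perissinaki (1998), Pilipczuk and Wojtaszczyk (2008) and Wojtaszczyk (2009). Our treatment of general $\mathfrak P$ adapts the monotonicity argument behind complete class theorems such as that of Eaton (1970).

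The size that our constructions free up is small, between $10^{-4}$ and $10^{-3}$ in the examples below with $\alpha=0.05$. This suffices, because the consistency of the added components does not depend on their size. We make no claim about the speed of convergence in the asymptotic results.

## 2 The problem

Until Section 5 we observe $X\sim\mathsf N_d(\theta,\mathbf I_d)$ and test $\theta=0$ against $\theta\ne0$. A test is a sequence of measurable functions $\mathbb R^d\to[0,1]$. We suppress the index $d$, and limits are taken as $d\to\infty$. Throughout, $Z\sim\mathsf N(0,1)$ has density $\phi$ and cdf $\Phi$, and $\overline\Phi=1-\Phi$.

For $p\in[2,\infty]$, a *$p$-norm based test* is a test $\varphi_p=\mathbf 1(\|X\|_p>\kappa_{d,p})$ whose size converges to some $\alpha_p\in(0,1)$. For a finite non-empty $\mathfrak P\subset[2,\infty]$ put
$$
\varphi_{\mathfrak P}=\max_{p\in\mathfrak P}\varphi_p .
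$$
The set $\{2,\infty\}$ gives the usual max-sum test. The simulations of Kock and Preinerstorfer (2024) use the set $\{2,3,5,10,\infty\}$.

A test $\psi$ is *dominant* if, for every $p\in[2,\infty]$ and every sequence $\theta=\theta_d$, $\mathbb E_\theta\varphi_p\to1$ implies $\mathbb E_\theta\psi\to1$. It is a *lossless enhancement* of $\varphi$ if it is dominant, has the same asymptotic size as $\varphi$, and
$$
\limsup_{d\to\infty}\ \sup_{\theta\in\mathbb R^d}\,[\mathbb E_\theta\varphi-\mathbb E_\theta\psi]\le0 .
$$

## 3 Improving on the power of $p$-norm based tests

### 3.1 Finite exponents: $p\in[2,\infty)$

Let $\lambda_p(x)=\mathbb E|Z+x|^p$ and $\sigma_p^2=\operatorname{Var}|Z|^p$. For $\mu>0$ define
$$
V_p=\frac{\sum_{i=1}^d[|X_i|^p-\lambda_p(0)]}{\sigma_p\sqrt d},\qquad
G_\mu=\frac{\sum_{i=1}^d[e^{-\mu^2/2}\cosh(\mu X_i)-1]}{\sqrt{d(\cosh\mu^2-1)}} .
$$
Both have mean zero and variance one under the null. Their means under $\theta$ are $\delta_p(\theta)=d^{-1/2}\sum_ih_p(\theta_i)$ and $\gamma_\mu(\theta)=d^{-1/2}\sum_ik_\mu(\theta_i)$, where
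$$
h_p(x)=\frac{\lambda_p(x)-\lambda_p(0)}{\sigma_p},\qquad k_\mu(x)=\frac{\cosh(\mu x)-1}{\sqrt{\cosh\mu^2-1}} .
$$
With $z=\Phi^{-1}(1-\alpha)$, the $p$-norm based test of size $\alpha$ has power $\Phi(\delta_p(\theta)-z)+o(1)$, cf. Pinelis (2010) and Theorem 3.1 of Kock and Preinerstorfer (2024). A pointwise inequality between $k_\mu$ and $h_p$ therefore compares the two statistics against all alternatives. Let
$$
r_p(\mu)=\operatorname{Corr}\big(|Z|^p,\cosh(\mu Z)\big),\qquad \rho_p=1\Big/\sup_{\mu>0}r_p(\mu).
$$

**Lemma 3.1.**

1. *One has $r_2(\mu)=(\mu^2/2)/\sinh(\mu^2/2)$, so that $\rho_2=1$. Moreover $k_\mu\ge r_2(\mu)h_2$ on $\mathbb R$.*
2. *If $p\in(2,\infty)$, then $\rho_p>1$, the supremum is attained at some $\mu_p>0$, and $k_{\mu_p}\ge\rho_ph_p$ on $\mathbb R$.*

The following theorem determines the factors $\rho$ for which a dominant test $\psi$ of asymptotic size $\alpha$ can satisfy
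$$
\liminf_{d\to\infty}\ \inf_{\theta\in\mathbb R^d}\big[\mathbb E_\theta\psi-\Phi(\rho\,\delta_p(\theta)-z)\big]\ge0. \tag{1}
$$

**Theorem 3.2.** *Let $p\in[2,\infty)$, $\alpha\in(0,1)$ and $\rho>0$.*

1. *Attainability: If $\rho<\rho_p$, choose $\mu>0$ and $\rho'>\rho$ with $k_\mu\ge\rho'h_p$, and then $z'>z$ with*
$$
\rho'\,\frac{\phi(z')}{\Phi(z')}\ge\rho\,\frac{\phi(z)}{\Phi(z)}. \tag{2}
$$
*Let $\varphi_\infty$ have size $\varepsilon=1-\Phi(z)/\Phi(z')$. Then*
$$
\psi=\max\{\mathbf 1(G_\mu>z'),\,\varphi_\infty\} \tag{3}
$$
*has asymptotic size $\alpha$, is dominant, and satisfies (1).*

2. *Impossibility: If $\rho\ge\rho_p$ and a test $\psi$ of asymptotic size $\alpha$ satisfies (1), then there is a sequence $\theta$ with $\mathbb E_\theta\varphi_\infty\to1$ and $\limsup\mathbb E_\theta\psi\le\alpha$.*

The choices in Part 1 are possible by Lemma 3.1 and continuity. Matching the power of the $p$-norm based test corresponds to $\rho=1$, which is attainable exactly when $p>2$. The test (3) uses two statistics instead of a growing number of norms. For $p=4$ one has $\lambda_4(x)-\lambda_4(0)=6x^2+x^4$, which gives $\mu_4\approx1.28$ and $\rho_4\approx1.012$. With $\alpha=0.05$ and $\rho=1$, condition (2) then allows $\varepsilon=0.0007$.

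### 3.2 The supremum-norm: $p=\infty$

Here the comparison can be made without asymptotics. Let $e_1=(1,0,\dots,0)'$.

**Theorem 3.3.** *Let $d\ge2$, $t>0$, $\mu>0$ and $Q=[-t,t]^d$. Let $f:\mathbb R\to\mathbb R$ be even and convex, and let $A=\{x:\sum_if(x_i)\le c\}$ satisfy $\mathbb P_0(A)>0$.*

1. *If the inequality*
$$
\frac{\mathbb P_\theta(A)}{\mathbb P_0(A)}\le\frac{\mathbb P_\theta(Q)}{\mathbb P_0(Q)} \tag{4}
$$
*holds at $\theta=\mu e_1$, then it holds whenever $\|\theta\|_\infty\le\mu$. If it is strict at $\mu e_1$, then it is strict whenever $0<\|\theta\|_\infty\le\mu$.*

2. *Suppose $\mathbb P_0(A)=\mathbb P_0(Q)$. Suppose also that either $f(y)=\cosh(\mu y)$, or $A=\{x:\|x\|_p\le\kappa\}$ with $p\in(2,\infty)$ and $\mu=(p-2)/\kappa$. Then*
$$
\mathbb P_\theta(A)<\mathbb P_\theta(Q)\ \text{ if }0<\|\theta\|_\infty\le\mu,\qquad \mathbb P_\theta(A)\le\Phi(t-\mu)\ \text{ if }\|\theta\|_\infty>\mu .
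$$

For example, let $d=1{,}000$, $\alpha=0.05$ and $p=40$. Then $t\approx4.05$, and Markov's inequality gives $\kappa\le4.96$. The $40$-norm based test is thus strictly more powerful than the supremum-norm based test whenever $0<\|\theta\|_\infty\le7.66$, including when only one coordinate is non-zero. Outside this cube its power exceeds $0.999$.

**Corollary 3.4.** *Let $\alpha\in(0,1)$, and let $p_d<\infty$ satisfy $\liminf p_d/\log d>2$. If both tests have size $\alpha$, then $\sup_\theta[\mathbb E_\theta\varphi_\infty-\mathbb E_\theta\varphi_{p_d}]\to0$.*

Part 1 of Theorem 3.3 does not require equal sizes. This allows us to convert the gain in power into a saving of size. Let $\varphi_\infty$ have asymptotic size $\alpha$, critical value $t=\kappa_{d,\infty}$ and acceptance region $Q$. Put $L=-\log(1-\alpha)$ and, for $\tau>0$,
$$
W=\sum_{i=1}^d\frac{[\cosh(2tX_i)-\cosh(t^2)]_+}{\cosh(2t^2)},\qquad A_\tau=\Big\{W\le\frac{\pi L^2}{2\tau^2}\Big\}.
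$$

**Theorem 3.5.** *For every $\alpha\in(0,1)$ there is a $\tau>0$ such that*
$$
\varepsilon:=1-\frac{1-\alpha}{2\overline\Phi(\tau)}>0\qquad\text{and}\qquad\frac\pi2\Big[\frac{\phi(\tau)}{\tau\overline\Phi(\tau)}-1\Big]<\frac1L. \tag{5}
$$
*For any such $\tau$ one has $(1-\varepsilon)\mathbb P_0(A_\tau)\to1-\alpha$ and, uniformly in $\theta$,*
$$
(1-\varepsilon)\,\mathbb P_\theta(A_\tau)\le\mathbb P_\theta(Q)+o(1).
$$

Thus, replacing $Q$ by $A_\tau$ leaves room for an asymptotically independent test of size $\varepsilon$.

## 4 Lossless enhancement of any finite combination of norms

We can now answer the question posed in the introduction.

**Theorem 4.1.** *Let $\mathfrak P\subset[2,\infty]$ be finite and non-empty, and let $\alpha_p\in(0,1)$ for $p\in\mathfrak P$. Then $\varphi_{\mathfrak P}$ has a lossless enhancement if and only if $\mathfrak P\ne\{2\}$.*

### 4.1 The enhanced tests

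In the most common cases the enhancement is explicit and non-randomized. In the second and third cases below, $\mu>0$ is arbitrary, $\tau$ and $\varepsilon$ satisfy (5) with $\alpha=\alpha_\infty$, and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$.

1. If $\mathfrak P=\{p\}$ with $p\in(2,\infty)$, use (3) with $\rho=1$.
2. If $\mathfrak P=\{\infty\}$, reject when $X\notin A_\tau$ or $G_\mu>z_\varepsilon$.
3. If $\mathfrak P=\{2,\infty\}$, put $r=r_2(\mu)$ and reject when
$$
V_2>\Phi^{-1}(1-\alpha_2),\quad\text{or}\quad X\notin A_\tau,\quad\text{or}\quad G_\mu-rV_2>\sqrt{1-r^2}\,z_\varepsilon .
$$

For the remaining sets $\mathfrak P$, Appendix G constructs a randomized test.

To illustrate the second case, let $\alpha=0.05$. Then $\tau=0.0625$ satisfies (5), with $\varepsilon\approx1.7\cdot10^{-4}$ and $z_\varepsilon\approx3.58$. The resulting test asymptotically loses nothing to the supremum-norm based test. For small $\mu$, it reaches asymptotic power $0.8$ with less than $1.8$ times the value of $\|\theta\|_2^2$ that the $2$-norm based test needs. Against equal coordinates of that magnitude, the supremum-norm based test has asymptotic power $0.05$.

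## 5 Many moment equalities and the Anderson-Rubin test

Let $Y_{1,n},\dots,Y_{n,n}\in\mathbb R^{d(n)}$ be identically distributed moment functions evaluated at a candidate parameter. The null hypothesis is $\mathbb EY_{1,n}=0$. Let $H_n=n^{-1/2}\sum_iY_{i,n}$ have covariance matrix $\Sigma_n$, and let $\hat\Sigma_n$ be a symmetric positive semidefinite estimator of it. Using the Moore-Penrose inverse where necessary, put
$$
\hat X_n=\hat\Sigma_n^{-1/2}H_n,\qquad\theta_n=\sqrt n\,\Sigma_n^{-1/2}\mathbb EY_{1,n}.
$$
We impose Assumption 3.3 of Kock and Preinerstorfer (2024).

**Assumption 5.1.** $d=d(n)\to\infty$, the eigenvalues of $\Sigma_n$ are bounded away from zero and infinity, and

1. $\|\hat\Sigma_n-\Sigma_n\|_2=O_{\mathbb P}(a_n)$ with $d^{3/4}a_n\to0$;
2. $\sup_C|\mathbb P(\Sigma_n^{-1/2}H_n\in C)-\mathbb P_{\theta_n}(C)|\to0$, where $C$ ranges over the convex Borel sets.

Their Corollary 3.3 verifies the two numbered conditions for i.i.d. data whose one-dimensional marginals have uniformly bounded kurtosis, using a robust covariance estimator, when $d=o((n/\log n)^{2/5})$.

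**Theorem 5.1.** *Let $\mathfrak P\neq\{2\}$ be as in Theorem 4.1, let $\psi$ be an enhancement of $\varphi_{\mathfrak P}$ from Section 4.1 or Appendix G, and suppose Assumption 5.1 holds.*

1. *Size: Under the null, $\mathbb E\psi(\hat X_n)$ and $\mathbb E\varphi_{\mathfrak P}(\hat X_n)$ both converge to the asymptotic size of $\varphi_{\mathfrak P}$.*
2. *No loss: $\limsup_n[\mathbb E\varphi_{\mathfrak P}(\hat X_n)-\mathbb E\psi(\hat X_n)]\le0$.*
3. *Dominance: For every $q\in[2,\infty]$, $\mathbb E\varphi_q(\hat X_n)\to1$ implies $\mathbb E\psi(\hat X_n)\to1$.*

*For $\mathfrak P=\{2\}$, no test has these three properties throughout the model in which the $Y_{i,n}$ are i.i.d. Gaussian and $\hat\Sigma_n=\Sigma_n=\mathbf I_d$.*

In the linear instrumental variable model, $\varphi_2(\hat X_n)$ is an Anderson-Rubin test and $\varphi_\infty(\hat X_n)$ is a sup-score type test. Under Assumption 5.1, a researcher who already combines the two can therefore obtain the consistency of all other norms at no further asymptotic cost.

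## Appendix

## A Notation

Let $\ell_x(y)=e^{-x^2/2}\cosh(xy)$. For even $g$ one has $\mathbb Eg(Z+x)=\mathbb E[g(Z)\ell_x(Z)]$. In particular $\mathbb E[\ell_\mu(Z)\ell_x(Z)]=\cosh(\mu x)$. The letters $C$ and $c_0,c_1,\dots$ denote positive constants. We use the following facts.

* $|Z+x|$ is stochastically increasing in $|x|$. Hence $h_q\ge0$. Also, the $\mathbb P_\theta$-probability of a centered cube, or of a set $A$ as in Theorem 3.3, is non-increasing in each $|\theta_i|$.
* For $q\in[2,\infty)$ and $\mu>0$, the ratio $h_q/k_\mu$ is continuous on $(0,\infty)$ and has finite limits at both ends. Hence
$$
0\le\delta_q(\theta)\le C_{q,\mu}\,\gamma_\mu(\theta). \tag{A.1}
$$
* Suppose $\mathbb P_0(\|X\|_\infty>t)\to\alpha\in(0,1)$. Then $t\sim\sqrt{2\log d}$ and, by Mills' ratio, $L_d:=2d\phi(t)/t\to L=-\log(1-\alpha)$. The substitution $y=t+u/t$ gives
$$
2d\,\phi(y)\,\mathrm dy=L_d\,e^{-u-u^2/(2t^2)}\,\mathrm du. \tag{A.2}
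$$
* Whether $\varphi_\infty$ is consistent against a sequence does not depend on $\alpha_\infty\in(0,1)$, by Theorem 3.5 of Kock and Preinerstorfer (2023). The same holds along subsequences, since the omitted dimensions can be filled with the alternatives $de_1$.

## B Sums and extremes under the alternative

Fix $\mu>0$ and a finite, possibly empty, set $\mathfrak Q\subset[2,\infty)$. Let $V=((V_q)_{q\in\mathfrak Q},G_\mu)$, and index the last coordinate by $G$. The null covariance matrix $\Omega$ of $V$ does not depend on $d$. It is non-singular because $1$, $\cosh(\mu y)$ and the $|y|^q$ are linearly independent. Let $N\sim\mathsf N(0,\Omega)$.

Put $u_d=\frac12\sqrt{\log d}$, and let $\mathcal F_d$ be generated by the variables $X_i\mathbf 1(|X_i|>u_d)$. Call a sequence $\theta$ *moderate* if $\|\theta\|_\infty=O(\sqrt{\log d})$ and $\|\theta\|_2^2=O(\sqrt d)$. The next two lemmas also apply along subsequences.

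**Lemma B.1.**

1. *If $\|\theta\|_\infty=O(\sqrt{\log d})$ and $\gamma_\mu(\theta)\to\infty$, then $G_\mu\to\infty$ in probability.*
2. *Suppose $\theta$ is moderate, $\mathbb E_\theta V\to m$, and $E_d\in\mathcal F_d$ satisfy $\mathbb P_\theta(E_d)\to s$. Then the measures $\mathbb P_\theta(\{V\in\cdot\}\cap E_d)$ converge weakly to $s\,\mathbb P(N+m\in\cdot)$.*

*Proof.* Each coordinate of $V$ has the form $T(X)=d^{-1/2}\sum_ig(X_i)$ with $|g(y)|+|g'(y)|\le Ce^{C|y|}$. Write $X=\mathbf Z+\theta$. If $\|\theta\|_\infty=O(\sqrt{\log d})$, the mean value theorem gives
$$
\operatorname{Var}[T(\mathbf Z+\theta)-T(\mathbf Z)]\le d^{-1+o(1)}\|\theta\|_2^2. \tag{B.1}
$$
By (A.1), $\|\theta\|_2^2\le C\sqrt d\,\gamma_\mu(\theta)$. So $\operatorname{Var}_\theta G_\mu\le2+o(\gamma_\mu(\theta))$, and Part 1 follows from Chebyshev's inequality.

In Part 2, (B.1) and the central limit theorem give $V-\mathbb E_\theta V\rightsquigarrow N$. Let $\tilde X_i=X_i$ if $|X_i|\le u_d$. Otherwise let $\tilde X_i$ be an independent draw from the law of $X_i$ given $|X_i|\le u_d$. Then $\tilde X$ is independent of $\mathcal F_d$. The Cauchy-Schwarz inequality yields
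$$
\operatorname{Var}[T(X)-T(\tilde X)]\le d^{-1+o(1)}\sum_i\mathbb P_\theta(|X_i|>u_d)^{1/2}\le d^{o(1)}\Big[\mathbb P(|Z|>u_d/2)^{1/2}+\frac{4\|\theta\|_2^2}{d\,u_d^2}\Big].
$$
The last step separates the indices with $|\theta_i|>u_d/2$. The right side tends to zero. Thus $V-\mathbb E_\theta V$ differs by $o_{\mathbb P}(1)$ from a vector independent of $\mathcal F_d$, which proves Part 2. ∎

Say that $\psi$ has *product form* if $1-\psi=\chi(V)\mathbf 1(X\in S)$, where:

* $\chi$ is a fixed $[0,1]$-valued Borel function that is continuous almost everywhere, and $\chi(v)=0$ whenever $v_G$ exceeds some constant $K$;
* $S=S_d$ is closed and convex, $\{X\in S\}\in\mathcal F_d$ for large $d$, and $\mathbb P_\theta(S)\to0$ along any subsequence on which $\varphi_\infty$ is consistent.

The acceptance region of any supremum-norm based test qualifies as $S$. By Theorem 3.5 so does $A_\tau$, because $W$ ignores coordinates with $|X_i|\le t/2$ and eventually $t/2>u_d$.

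**Lemma B.2.** *A test $\psi$ of product form is dominant. Moreover, every sequence $\theta$ has a subsequence along which one of the following holds.*

* *(I) $\mathbb P_\theta(G_\mu\le K,\ X\in S)\to0$, and hence $\mathbb E_\theta\psi\to1$.*
* *(II) $\theta$ is moderate, $\mathbb E_\theta V\to m$, $\mathbb P_\theta(S)\to s$, and $1-\mathbb E_\theta\psi\to s\,\mathbb E\chi(N+m)$.*

*Proof.* If $\|\theta\|_\infty>2\sqrt{\log d}$ along a subsequence, then $\varphi_\infty$ is consistent there and (I) holds. Otherwise, if $\gamma_\mu(\theta)$ is unbounded, (I) holds along a subsequence by Lemma B.1(1). In the remaining case, (A.1) shows that $\theta$ is moderate and $\mathbb E_\theta V$ is bounded. Lemma B.1(2) then gives (II) along a subsequence.

If $\varphi_\infty$ is consistent, so is $\psi$, by the condition on $S$. Now let $\varphi_q$ be consistent for some $q<\infty$. Under (II), $\delta_q(\theta)$ would be bounded by (A.1), and Lemma B.1(2) with $\mathfrak Q=\{q\}$ would contradict consistency. So every subsequence has a further subsequence satisfying (I), and $\psi$ is consistent. ∎

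## C Proof of Lemma 3.1

Since $\operatorname{Var}\ell_x(Z)=\cosh x^2-1=2\sinh^2(x^2/2)$, we have
$$
r_p(x)=h_p(x)\big/\sqrt{\cosh x^2-1}.
$$
Part 1 follows from $h_2(x)=x^2/\sqrt2$ and $\cosh v-1\ge v^2/2$.

Let $p>2$. Expanding $\lambda_p(x)=\mathbb E[|Z|^p\ell_x(Z)]$ gives
$$
\frac{\lambda_p(x)}{\lambda_p(0)}=1+\frac p2x^2+\frac{p(p-2)}{24}x^4+O(x^6).
$$
Therefore $r_p(x)>r_p(0+)>0$ for small $x>0$. As $r_p(x)\to0$ for $x\to\infty$, the supremum is attained at some $\mu=\mu_p>0$. It is less than one because $|y|^p$ is not an affine function of $\cosh(\mu y)$.

Put $F=k_\mu-\rho_ph_p$, so that $F(0)=0$. The functions $k_\mu(x)$ and $\sqrt{\cosh x^2-1}$ have the same value and derivative at $x=\mu$. The function $\sqrt{\cosh x^2-1}-\rho_ph_p(x)$ attains its minimum value zero there. Hence $F(\mu)=F'(\mu)=0$.

To exclude other zeros we use two classical forms of the rule of signs (Pólya and Szegő, 1976, Part V, Chapter 1).

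* (a) If a continuous $g\not\equiv0$ changes sign at most $k$ times on $(0,\infty)$, then $s\mapsto\int_0^\infty y^sg(y)\,\mathrm dy$ has at most $k$ zeros in any open interval of absolute convergence.
* (b) A non-zero, everywhere convergent real power series has no more positive zeros, counted with multiplicity, than its coefficients have sign changes.

We have $F(x)=\mathbb Eg(|Z+x|)$, where $g(y)=c_1\cosh(\mu y)-c_2y^p+\text{const}$. The logarithmic derivative of $\sinh(\mu y)/y^{p-1}$ has the sign of the strictly increasing function $\mu y\coth(\mu y)-(p-1)$. So $g'$ has at most two positive zeros, and $g$ has at most three.

By (a), $b(s)=\mathbb E[g(|Z|)|Z|^s]$ has at most three zeros in $(-1,\infty)$. One of them is $s=0$, because $b(0)=F(0)$. Hence the sequence $b(2),b(4),\dots$ changes sign at most twice. Since
$$
e^{x^2/2}F(x)=\sum_{j\ge1}\frac{b(2j)}{(2j)!}x^{2j},
$$
(b) shows that $\mu$ is the only positive zero of $F$ and has multiplicity exactly two. Finally, $F$ is even and $F(x)\to\infty$, so $F\ge0$. ∎

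## D Proof of Theorem 3.2

**Part 1.** The test (3) has product form with $\mathfrak Q=\{p\}$, so it is dominant. By Lemma B.1(2), its null acceptance probability tends to $(1-\varepsilon)\Phi(z')=1-\alpha$.

To prove (1), it suffices to consider sequences satisfying (II) of Lemma B.2. Along them $s\le1-\varepsilon$ and $m_G\ge\rho'm_p\ge0$. It is thus enough to show that
$$
\frac{\Phi(z'-\rho'\delta)}{\Phi(z')}\le\frac{\Phi(z-\rho\delta)}{\Phi(z)}\qquad\text{for all }\delta\ge0. \tag{D.1}
$$
The function $\omega=\phi/\Phi$ is decreasing. It is log-concave because $(\log\omega)''(x)=-\operatorname{Var}(Z\mid Z\le x)$. Together with (2), this gives for $v\ge0$
$$
\rho'\omega(z'-\rho'v)\ge\rho'\omega(z'-\rho v)\ge\rho'\frac{\omega(z')}{\omega(z)}\,\omega(z-\rho v)\ge\rho\,\omega(z-\rho v).
$$
Integrating over $v\in[0,\delta]$ yields (D.1).

**Part 2.** Since $\delta_p\ge0$, we may assume $\rho=\rho_p$. Let $T=G_{\mu_p}$ if $p>2$, and $T=V_2$ if $p=2$.

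*Step 1: $\mathbb E_0|\psi-\mathbf 1(T>z)|\to0$.* We choose a prior with i.i.d. coordinates and denote the likelihood ratio of the resulting mixture by $\Lambda$.

If $p>2$, let $\theta_i=\pm\mu_p$ with probability $\nu/2$ each and $\theta_i=0$ otherwise, where $\nu=[d(\cosh\mu_p^2-1)]^{-1/2}$. Then $\Lambda=\prod_i(1+\xi_i)$ with $\xi_i=\nu(\ell_{\mu_p}(X_i)-1)$. Here $\sum_i\xi_i=T$. Under the null, $\sum_i\xi_i^2\to1$ and $\max_i|\xi_i|\to0$ in probability.

If $p=2$, let $\theta_i=\pm x$ with equal probabilities, where $x^4=2/d$. Then
$$
\log\Lambda=\frac{x^2}2\sum_i(X_i^2-1)-\frac{x^4}{12}\sum_iX_i^4+O_{\mathbb P_0}(dx^6).
$$

In both cases $\log\Lambda=T-\frac12+o_{\mathbb P_0}(1)$, and $\rho_p\delta_p(\theta)\to1$ in prior probability. So (1) implies $\liminf\mathbb E_0[\psi\Lambda]\ge\Phi(1-z)$.

The weak limit $e^{Z-1/2}$ of $\Lambda$ has mean one, so $\Lambda$ is uniformly integrable. Put $k=e^{z-1/2}$ and $\psi^*=\mathbf 1(\Lambda>k)$. Then $\mathbb E_0\psi^*\to\alpha$ and $\mathbb E_0[\psi^*\Lambda]\to\Phi(1-z)$. Consequently,
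$$
\mathbb E_0\big[|\psi^*-\psi|\,|\Lambda-k|\big]=\mathbb E_0[(\psi^*-\psi)(\Lambda-k)]\to0 .
$$
The limit law of $\Lambda$ has no atom at $k$. Hence $\mathbb E_0|\psi^*-\psi|\to0$ and $\mathbb E_0|\psi^*-\mathbf 1(T>z)|\to0$, which completes Step 1.

*Step 2: contiguous alternatives that the supremum-norm nearly detects.* Let $Q=[-t,t]^d$ have null probability $1-\alpha$, and fix $M\ge1$. Put $x=3t/4$ and $\nu=M/\ell_x(t)=d^{-15/16+o(1)}$. Let $\mathbb P^M$ be the mixture in which the $\theta_i$ are independent, equal to $\pm x$ with probability $\nu/2$ each and to zero otherwise. Its likelihood ratio is $\Lambda_M=\prod_i[1-\nu+\nu\ell_x(X_i)]$. Since $\nu\ell_x\ge M$ outside $[-t,t]$,
$$
\limsup_{d\to\infty}\mathbb P^M(Q)\le e^{-ML}. \tag{D.2}
$$

For $y=t+u/t\ge0$ we have $\nu\ell_x(y)\le2Me^{3u/4}$. Let $b>0$ and $t'=t+b/t$. By (A.2),
$$
\mathbb P^M(\|X\|_\infty>t')\le L_d\int_b^\infty(1+2Me^{3u/4})e^{-u}\,\mathrm du ,
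$$
$$
\mathbb E_0[\Lambda_M^2;\|X\|_\infty\le t']\le\Big(1+\frac{4M^2L_d}d\int_{-\infty}^be^{u/2}\,\mathrm du\Big)^d .
$$
The first bound tends to zero as $b\to\infty$, uniformly in $d$. The second is bounded in $d$ for each $b$. By the Cauchy-Schwarz inequality, $\mathbb P^M$ is therefore contiguous to $\mathbb P_0$.

Step 1 now gives $\mathbb E^M|\psi-\mathbf 1(T>z)|\to0$. Under this prior,
$$
\mathbb E|T(\mathbf Z+\theta)-T(\mathbf Z)|\le\nu\,d^{1/2+o(1)}\to0 .
$$
It follows that $\mathbb E^M\psi\to\alpha$ for each fixed $M$.

*Step 3: a deterministic sequence.* By Step 2 and (D.2), we can let $M=M_d\to\infty$ so slowly that $\mathbb E^{M_d}\psi\to\alpha$ and $\epsilon_d:=\mathbb P^{M_d}(Q)^{1/2}\to0$. The prior mean of $\mathbb E_\theta\psi+\mathbb P_\theta(Q)/\epsilon_d$ then tends to $\alpha$. Choose $\theta_d$ at which this function does not exceed its prior mean. Then $\limsup\mathbb E_{\theta_d}\psi\le\alpha$ and $\mathbb P_{\theta_d}(Q)\to0$. ∎

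## E Proofs of Theorem 3.3 and Corollary 3.4

The next lemma is an instance of the negative dependence on Orlicz balls cited in Section 1.1. We give a direct proof of the form that we need.

**Lemma E.1.** *For $A$ as in Theorem 3.3 and every $\theta$,*
$$
\frac{\mathbb P_\theta(A)}{\mathbb P_0(A)}\le\prod_{i=1}^d\frac{\mathbb P_{\theta_ie_1}(A)}{\mathbb P_0(A)} .
$$

*Proof.* Let $g(v)=\exp(-k(v-c)_+)$ with $k>0$. For $s\in[0,\infty)^d$ define
$$
J(s)=\mathbb E\Big[g\Big(\sum_if(Z_i)\Big);\ |Z_i|>s_i\text{ for all }i\Big]>0 .
$$
Fix $s_3,\dots,s_d$ and put
$$
F(v)=\mathbb E\Big[g\Big(v+\sum_{i\ge3}f(Z_i)\Big);\ |Z_i|>s_i\text{ for }i\ge3\Big].
$$
By symmetry, $F(v)$ is a constant times the integral over $(y_3,\dots,y_d)$ of
$$
g\Big(v+\sum_{i\ge3}f(y_i)\Big)\prod_{i\ge3}\phi(y_i)\mathbf 1(y_i>s_i).
$$
This integrand is jointly log-concave, so the continuous function $F$ is log-concave by Prékopa's (1973) theorem on marginals.

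Since $f$ is non-decreasing on $[0,\infty)$, log-concavity gives for $y_1\ge s_1$ and $y_2\ge s_2$
$$
F(f(y_1)+f(y_2))\,F(f(s_1)+f(s_2))\le F(f(s_1)+f(y_2))\,F(f(y_1)+f(s_2)).
$$
Multiply by $16\phi(s_1)\phi(s_2)\phi(y_1)\phi(y_2)$ and integrate over $y_1>s_1$, $y_2>s_2$. The result is $J\,\partial_1\partial_2J\le\partial_1J\,\partial_2J$.

By symmetry, $\partial_i\log J$ is thus non-increasing in $s_j$ for all $j\ne i$. Hence $J(s)/J(0)\le\prod_iJ(s_ie_1)/J(0)$. Letting $k\to\infty$ gives
$$
\mathbb P_0(|X_i|>s_i\text{ for all }i\mid A)\le\prod_i\mathbb P_0(|X_1|>s_i\mid A).
$$
Each $\ell_{\theta_i}$ is positive and non-decreasing in $|y|$. For $y\ne0$ it is therefore the integral of $\mathbf 1(|y|>s_i)$ against a non-negative measure on $[0,\infty)$. Integrating the last display against these measures proves the lemma. ∎

**Proof of Theorem 3.3.** For $y\ge0$ let
$$
a(y)=\frac{\mathbb P_0(A\mid X_1=y)}{\mathbb P_0(A)}-\frac{\mathbf 1(y\le t)}{\mathbb P(|Z|\le t)},\qquad U(s)=\mathbb E[a(|Z|);|Z|>s].
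$$
The function $a$ is bounded, non-increasing on $[0,t]$ and non-negative on $(t,\infty)$, and $\mathbb Ea(|Z|)=0$. Hence $U\ge0$ on $[t,\infty)$. On $(0,t]$, $U(s)$ has the sign of the non-decreasing function $-\mathbb E[a(|Z|)\mid|Z|\le s]$. So there is an $s_0\in[0,t]$ with
$$
U\le0\text{ on }(0,s_0),\qquad U\ge0\text{ on }(s_0,\infty). \tag{E.1}
$$
By Fubini's theorem,
$$
D(x):=\frac{\mathbb P_{xe_1}(A)}{\mathbb P_0(A)}-\frac{\mathbb P_{xe_1}(Q)}{\mathbb P_0(Q)}=\mathbb E[a(|Z|)\ell_x(Z)]=\int_0^\infty U(s)\ell_x'(s)\,\mathrm ds .
$$

*Part 1.* Let $0<x\le\mu$. The ratio $R=\ell_x'/\ell_\mu'$ extends continuously to zero and is positive. It is non-increasing because $v\coth v$ is increasing. Thus (E.1) gives $D(x)\le R(s_0)D(\mu)$.

Consequently (4), or its strict version, passes from $\mu e_1$ to every $xe_1$ with $0<|x|\le\mu$. Lemma E.1 extends it to the cube, because the corresponding product formula for $Q$ holds with equality.

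*Part 2.* In the second case take $f(y)=|y|^p$ and $c=\kappa^p$. In both cases $A$ is a strictly convex body and $d\ge2$, so $\mathbb P_0(A\triangle Q)>0$. Put $T=\sum_if(X_i)$. By exchangeability and $\mathbb P_0(A)=\mathbb P_0(Q)$,
$$
\int_0^\infty Uf'=\mathbb E[a(|Z|)f(Z)]=\frac{\mathbb E_0[(\mathbf 1_A-\mathbf 1_Q)(T-c)]}{d\,\mathbb P_0(A)}=-\frac{\mathbb E_0[|T-c|;A\triangle Q]}{d\,\mathbb P_0(A)}<0 .
$$
For $f(y)=\cosh(\mu y)$, this says that $D(\mu)<0$.

For $f(y)=|y|^p$, it shows that $s_0>0$. Moreover $\kappa\ge t$, so $U$ vanishes beyond $\kappa$. On $(0,\kappa]$ the ratio $R=\ell_\mu'/f'$ is non-increasing, since
$$
\mu s\coth(\mu s)\le1+\mu s\le p-1 .
$$
Hence $D(\mu)\le R(s_0)\int Uf'<0$.

The first assertion now follows from Part 1. If $\|\theta\|_\infty>\mu$, then $\mathbb P_\theta(A)\le\mathbb P_{\mu e_1}(A)\le\mathbb P_{\mu e_1}(Q)\le\Phi(t-\mu)$. ∎

**Proof of Corollary 3.4.** Choose $b>2$ such that eventually $p_d\ge q:=b\log d$. Monotonicity of the norms, Markov's inequality and Stirling's formula give
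$$
\kappa_{d,p_d}\le(d\,\mathbb E|Z|^q/\alpha)^{1/q}\sim e^{1/b-1/2}\sqrt q .
$$
Therefore $\mu=(p_d-2)/\kappa_{d,p_d}\ge\sqrt{b\log d}$ eventually. Since $t\sim\sqrt{2\log d}$, we have $\Phi(t-\mu)\to0$, and Theorem 3.3(2) applies. ∎

## F Proof of Theorem 3.5

Write $W=\sum_iw(X_i)$. The function $w$ is even and convex. It satisfies $w(t+u/t)\to e^{2u}$, and $w(t+u/t)\le2e^{2u}$ for $u\ge-t^2$. By (A.2) and dominated convergence, for $s>0$,
$$
d\,\mathbb E[1-e^{-sw(Z)}]\to L\int_{\mathbb R}(1-e^{-se^{2u}})e^{-u}\,\mathrm du=L\sqrt{\pi s},\qquad
\mathbb E_0[W\mid Q]\to L\int_{-\infty}^0e^u\,\mathrm du=L .
$$
Thus $\mathbb E_0e^{-sW}\to e^{-L\sqrt{\pi s}}$, which means $W\rightsquigarrow W_\infty:=\pi L^2/(2Z^2)$. (Stable limits of this kind are studied by Ben Arous, Bogachev and Molchanov, 2005.) It follows that $\mathbb P_0(A_\tau)\to2\overline\Phi(\tau)$ and
$$
\mathbb E_0[W\mid A_\tau]\to\mathbb E\big[W_\infty\,\big|\,|Z|\ge\tau\big]=\frac{\pi L^2}2\Big[\frac{\phi(\tau)}{\tau\overline\Phi(\tau)}-1\Big]. \tag{F.1}
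$$
The second condition in (5) says that this limit is smaller than $L$.

We first show that a suitable $\tau$ exists. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. By the formula for its Laplace functional, $W'=\sum_j(L/\Gamma_j)^2$ has the law of $W_\infty$. The event $E=\{\Gamma_1>L\}$ has probability $1-\alpha$, and
$$
\mathbb E[W'\mid E]=\int_L^\infty(L/v)^2\,\mathrm dv=L .
$$
Among events of probability $1-\alpha$, the conditional mean of $W'$ is minimized by a lower level set of $W'$, uniquely up to null sets. The event $E$ is not such a set, because $W'$ is essentially unbounded on it. So the limit in (F.1) is smaller than $L$ when $2\overline\Phi(\tau)=1-\alpha$. By continuity, a slightly smaller $\tau$ satisfies both conditions in (5).

Now fix $\tau$ satisfying (5), and let $W^0=\sum_i\cosh(2tX_i)/\cosh(2t^2)$. Then $0\le W^0-W\le2de^{-t^2}\to0$. For $S\in\{A_\tau,Q\}$, symmetry gives
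$$
\frac{\mathbb P_{2te_1}(S)}{\mathbb P_0(S)}=\frac{e^{-2t^2}\cosh(2t^2)}d\,\mathbb E_0[W^0\mid S].
$$
So for all large $d$, (4) holds with $A=A_\tau$ at $\theta=2te_1$. By Theorem 3.3(1) it holds whenever $\|\theta\|_\infty\le2t$. For all other $\theta$,
$$
\mathbb P_\theta(A_\tau)\le\mathbb P_{2te_1}(A_\tau)\le\Phi(-t)/\mathbb P_0(Q)\to0 .
$$
Since $\mathbb P_0(Q)/\mathbb P_0(A_\tau)\to1-\varepsilon$, the theorem follows. ∎

## G Proof of Theorem 4.1

A lossless enhancement of $\varphi_2$ would satisfy (1) with $\rho=1=\rho_2$. Theorem 3.2(2) shows that no such test is dominant.

Now let $\mathfrak P\ne\{2\}$, and use Appendix B with $\mathfrak Q=\mathfrak P\setminus\{\infty\}$. Put $b_q=\Phi^{-1}(1-\alpha_q)$ and
$$
B=\{v:v_q\le b_q\text{ for all }q\in\mathfrak Q\}.
$$
Let $Q$ be the acceptance region of $\varphi_\infty$ if $\infty\in\mathfrak P$, and let $Q=\mathbb R^d$ otherwise.

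It suffices to find a test of product form, a constant $\eta>0$ and a closed set $\mathcal M$ containing all vectors $\mathbb E_\theta V$ such that
$$
\mathbb E\chi(N+m)\le\eta\,\mathbb P(N+m\in B)\quad\text{for }m\in\mathcal M, \tag{G.1}
$$
$$
\eta\,\mathbb P_\theta(S)\le\mathbb P_\theta(Q)+o(1)\quad\text{uniformly in }\theta, \tag{G.2}
$$
with equality at $m=0$ and $\theta=0$, respectively.

Indeed, such a test is dominant by Lemma B.2, and it loses nothing along sequences of type (I). Along a sequence of type (II) we may assume $\mathbb P_\theta(Q)\to s'$. Lemma B.1(2) then gives
$$
\lim(1-\mathbb E_\theta\psi)=s\,\mathbb E\chi(N+m)\le s'\,\mathbb P(N+m\in B)=\lim(1-\mathbb E_\theta\varphi_{\mathfrak P}).
$$
For $\theta=0$ the same computation gives equality.

*Case 1: $\mathfrak P=\{\infty\}$ or $\{2,\infty\}$.* Take the tests of Section 4.1, with $S=A_\tau$ and $\eta=1-\varepsilon$. They have product form, and (G.2) is Theorem 3.5.

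For $\mathfrak P=\{\infty\}$, (G.1) follows from $m_G\ge0$. For $\mathfrak P=\{2,\infty\}$, the variable $N_G-rN_2$ has variance $1-r^2$ and is independent of $N_2$. Lemma 3.1(1) gives $m_G-rm_2\ge0$, and (G.1) follows again.

*Case 2: $\mathfrak P$ contains some $p\in(2,\infty)$.* Take $\mu=\mu_p$. By (A.1) and Lemma 3.1(2), we may use
$$
\mathcal M=\{m:\ 0\le m_q\le Cm_G\text{ for }q\in\mathfrak Q,\ \ m_G\ge\rho_pm_p\}.
$$
Since $\rho_p>1$, there is a $c_0>0$ with
$$
m_G-m_p\ge c_0\|m\|_2\qquad\text{for }m\in\mathcal M. \tag{G.3}
$$
If $\infty\in\mathfrak P$, let $S=Q$ and $\eta=1$. Otherwise let $S$ be the centered cube of null probability $1/\eta$, with $\eta>1$ chosen below. In both cases (G.2) holds.

The idea is to exchange a small rejected region for an accepted region that carries more evidence against the null. Let $e_G$ and $e_p$ be the coordinate vectors belonging to $G_\mu$ and $V_p$, and put $\Delta=\Omega(e_G-e_p)$. Its $p$-coordinate is $r_p(\mu)-1<0$. Choose a point $v$ with $v_p=b_p-\Delta_p/2$ and all other coordinates sufficiently negative. A small closed ball $O$ around $v$ then satisfies $O\cap B=\emptyset$ and $O+\Delta\subset B$.

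Let $\phi_\Omega$ be the density of $N$. Take a continuous $g_+\ge0$, not identically zero and supported in $O$, and set
$$
g_-(v)=g_+(v-\Delta)\,\frac{\phi_\Omega(v-\Delta)}{\phi_\Omega(v)}.
$$
Rescale $g_+$ so that $g_\pm\le1/2$. Since $m'\Omega^{-1}\Delta=m_G-m_p$, a change of variables gives
$$
\mathbb Eg_-(N+m)=e^{m_G-m_p}\,\mathbb Eg_+(N+m). \tag{G.4}
$$

For $K$ larger than the $G$-coordinates of all points in $O\cup(O+\Delta)$, define
$$
\chi(v)=\mathbf 1(v\in B,\ v_G\le K)+a\,g_+(v)-g_-(v),
$$
$$
a=1+\frac{(\eta-1)\mathbb P(N\in B)+\mathbb P(N\in B,\ N_G>K)}{\mathbb Eg_+(N)} .
$$
This choice of $a$ gives equality in (G.1) at $m=0$. As $K\to\infty$ and $\eta\to1$ we have $a\to1$, so $\chi$ eventually takes values in $[0,1]$.

Write $\chi-\eta\mathbf 1_B=g_+-g_-+\zeta$, where
$$
\zeta(v)=(a-1)g_+(v)-\mathbf 1(v\in B,\ v_G>K)-(\eta-1)\mathbf 1_B(v).
$$
Then $\mathbb E\zeta(N)=0$, and $\mathbb E\zeta(N)^2\to0$ as $K\to\infty$ and $\eta\to1$. Denote the left side of (G.1) minus its right side by $D(m)$.

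Let $m\in\mathcal M$ with $\|m\|_2\le1$. There $\mathbb Eg_+(N+m)$ is bounded away from zero. By (G.3), (G.4) and the Cauchy-Schwarz inequality,
$$
D(m)\le-c_1\|m\|_2+\big[\mathbb E\zeta(N)^2\big]^{1/2}\big(e^{m'\Omega^{-1}m}-1\big)^{1/2}\le\Big(-c_1+C\big[\mathbb E\zeta(N)^2\big]^{1/2}\Big)\|m\|_2,
$$
where $c_1$ and $C$ do not depend on $K$ or $\eta$. For $m\in\mathcal M$ with $\|m\|_2>1$,
$$
D(m)\le(a-e^{c_0})\,\mathbb Eg_+(N+m).
$$
Both bounds are non-positive once $K$ is large and $\eta\ge1$ is close enough to one. This proves (G.1). ∎

## H Proof of Theorem 5.1

It suffices to argue along subsequences on which $d(n)$ is strictly increasing and $\|\theta_n\|_2^2/d$ either tends to infinity or is bounded.

Suppose first that $\|\theta_n\|_2^2/d\to\infty$. Applying Assumption 5.1(2) to Euclidean balls gives $\|\Sigma_n^{-1/2}H_n\|_2^2/d\to\infty$ in probability. With probability tending to one, $\frac12\Sigma_n\preceq\hat\Sigma_n\preceq2\Sigma_n$. Hence $\|\hat X_n\|_2^2/d\to\infty$ in probability as well. Since $\cosh v\ge v^2/2$, the set $\{G_\mu\le K\}$ lies in a centered Euclidean ball of radius $O(\sqrt d)$. Therefore $\mathbb E\psi(\hat X_n)\to1$, and Parts 2 and 3 hold.

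Suppose next that $\|\theta_n\|_2^2/d$ is bounded, as it is under the null. Under this condition and Assumption 5.1, Lemma C.3 of Kock and Preinerstorfer (2024) states that
$$
\sup_{C\text{ convex Borel}}\big|\mathbb P(\hat X_n\in C)-\mathbb P_{\theta_n}(C)\big|\to0. \tag{H.1}
$$
Thus the rejection probabilities of $\varphi_{\mathfrak P}$ and $\varphi_q$ differ by $o(1)$ from their Gaussian counterparts. To see that the same holds for $\psi$, pass to a subsequence as in Lemma B.2.

* Under (I), apply (H.1) to the convex set $\{G_\mu\le K\}\cap S$. Both rejection probabilities tend to one.
* Under (II), note that each coordinate of $V$ is a convex function. So (H.1) applies to $S$ and to every set $\{V\le v\}\cap S$, with the inequality read coordinatewise. The measures $\mathbb P(V(\hat X_n)\in\cdot\,,\ \hat X_n\in S)$ therefore converge weakly to $s\,\mathbb P(N+m\in\cdot)$. Since $\chi$ is bounded and almost everywhere continuous, $1-\mathbb E\psi(\hat X_n)\to s\,\mathbb E\chi(N+m)$.

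Parts 1 to 3 now follow from the corresponding properties in the Gaussian sequence model.

For the last assertion, $H_n\sim\mathsf N_d(\theta_n,\mathbf I_d)$ is sufficient in the stated model. Any test can thus be replaced by a function of $H_n$ with the same power function. The proof of Theorem 3.2(2), indexed by $n$, applies to that function. ∎
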